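\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{fact}[proposition]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{The limits of convex regularization for compressed sensing\\ and denoising of monotone signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone signals in $\R^N$ whose $k$ change points are placed uniformly at random. For $k=\varepsilon N$, Pnevmatikakis showed that total variation minimization over the monotone cone recovers such a signal from about $N\varepsilon\log(1/\varepsilon)/(1-\varepsilon)$ Gaussian measurements. We prove that no convex regularizer, fixed before the signal and the sensing matrix are drawn, has a lower threshold when the jump heights are i.i.d.\ with a density and a finite logarithmic moment. The regularizer need not be symmetric or separable. The underlying bound is non-asymptotic: for almost every vector of heights, a convex regularizer saves $O(\sqrt{Mk}\log^{5/2}N)$ measurements at most, where $M$ counts the dyadic ranges that the heights occupy. For denoising, again for almost all heights, the low-noise risk of any convex penalty, averaged over locations, is at least $(k-7)/(k+1)$ times that of isotonic regression. In contrast, when $N/k\geq 2$ is a fixed integer, an explicit regularizer lowers the threshold for the worst locations by a constant factor. The lower bounds come from a random motion of the change points that preserves their distribution and whose drift reproduces the isotonic regression of the noise.
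\end{abstract}

\section{Introduction}
Let $f:\R^N\to\R\cup\{\infty\}$ be a proper closed convex function, which we call a regularizer. We study the recovery of a signal $x_0$ through
\begin{align}
&\min_x f(x)\quad\text{subject to } Ax=Ax_0, \tag{CS}\label{CS}\\
&\min_x \tfrac12\|x_0+\sigma g-x\|^2+\lambda f(x), \tag{DN}\label{DN}
\end{align}
where $A\in\R^{m\times N}$ and $g\in\R^N$ have i.i.d.\ standard normal entries, independent of $x_0$. Problem \eqref{CS} \emph{succeeds} if $x_0$ is its only solution. Our signals have change points $\Omega=\{i_1<\dots<i_k\}\subset\{2,\dots,N\}$ and heights $h\in(0,\infty)^k$:
\[
x_0=x_\Omega=\sum_{r=1}^k h_r\one_{[i_r,N]} .
\]
Put $i_0=1$ and $i_{k+1}=N+1$. The signal is constant on the segments $I_r=[i_r,i_{r+1})$, $0\le r\le k$, whose lengths we denote by $l_r$. With $H_n=\sum_{i\le n}1/i$, let
\[
S(\Omega)=\sum_{r=0}^kH_{l_r}.
\]

\cite{P17} analyzed the regularizer $f_0$ that equals $x(N)-x(1)$ on nondecreasing vectors and $\infty$ elsewhere. He located the phase transition of \eqref{CS} at $\sum_{r=1}^{k-1}H_{l_r}+H_{l_0+l_k}$, which lies between $S(\Omega)-H_N$ and $S(\Omega)$. For uniformly random $\Omega$ and $k/N\to\varepsilon$, its average is asymptotic to $N\delta_U(\varepsilon)$, where
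\[
\delta_U(\varepsilon)=\frac{\varepsilon\log(1/\varepsilon)}{1-\varepsilon}.
\]
For the worst $\Omega$ it equals $kH_{N/k}$, when $k$ divides $N$.

We ask how much of this a different regularizer can save. The regularizer may couple the coordinates in any way, and it may be designed from $N$, $k$, $m$ and the law of the heights. It may not depend on $\Omega$ or $A$. We show that $\delta_U$ cannot be lowered at any $\varepsilon\in(0,1)$ if the heights are i.i.d.\ with a density and $\E|\log h_1|<\infty$ (Theorems \ref{main} and \ref{ptc}). The worst-case value can be lowered for every fixed integer $N/k\ge2$ (Theorem \ref{worst}). Theorem \ref{denoise} gives the lower bound for \eqref{DN}.

Throughout, $N\ge3$ and $1\le k\le N-1$. Intervals of sites consist of integers, $\Delta x(j)=x(j)-x(j-1)$, and $C$ denotes absolute constants. A random $\Omega$ is always uniform among the $k$-subsets of $\{2,\dots,N\}$.

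\section{Basic tools}

\begin{definition}[Descent cone and statistical dimension]
The descent cone $\D(f,x)$ consists of the vectors $y$ such that $f(x+\tau y)\le f(x)$ for some $\tau>0$. It is a convex cone, equal to $\R^N$ if $f(x)=\infty$. The statistical dimension (SD) of a convex cone $\mathcal C$ is $\delta(\mathcal C)=\E\|\Pi_{\mathcal C}\,g\|^2$, where $\Pi_{\mathcal C}$ projects onto the closure of $\mathcal C$.
\end{definition}

\begin{theorem}[Phase transitions; {\citealp[Theorem 7.1]{ALMT14}}]\label{almt}
Let $\delta=\delta(\D(f,x_0))$. The probability that \eqref{CS} succeeds when $m<\delta$, or fails when $m>\delta$, is at most
\[
4\exp\left(-\frac{(m-\delta)^2}{16\max\{m,\delta\}}\right).
\]
\end{theorem}

\begin{definition}[Low-noise risk]
Let $R(f,x)=\E\,\mathrm{dist}(g,\partial f(x))^2$, with $R(f,x)=\infty$ if $\partial f(x)$ is empty.
\end{definition}

\noindent \cite{OH16} identify $R(\tau f,x_0)$ as the limit of $\sigma^{-2}\E\|x^*-x_0\|^2$ as $\sigma\to0$, where $x^*$ solves \eqref{DN} with $\lambda=\tau\sigma$. We use this only to interpret $R$.

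\begin{theorem}[Convex distance inequality; {\citealp[Theorem 4.1.1]{T95}}]\label{tal}
Let $\omega=(\omega_r)_r$ have finitely many independent coordinates with values in finite sets, and let $\Prob(\omega\in K)>0$. One can assign to each $\omega$ a probability measure $\pi_\omega$ on $K$ so that
\[
\E\exp\Big(\tfrac14\sum_r\pi_\omega\{\zeta:\zeta_r\ne\omega_r\}^2\Big)\le\frac1{\Prob(\omega\in K)}.
\]
\end{theorem}

Let $\T_\Omega$ be the cone of vectors that are nondecreasing on each segment, and let $\hat g=\Pi_{\T_\Omega}g$. Write $\bar g_I$ for the average of $g$ over $I$.

\begin{fact}[Isotonic regression; {\citealp[Section 1.4]{RWD88}}; {\citealp{ALMT14}}]\label{iso}
We have $\E_g\|\hat g\|^2=S(\Omega)$, and the segment $I_r$ contributes $H_{l_r}$. For $p\in I_r$, with $u\le p\le v$ ranging over $I_r$,
\[
\hat g(p)=\max_u\min_v\bar g_{[u,v]}=\min_v\max_u\bar g_{[u,v]}.
\]
\end{fact}

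\noindent We also need a bound on running averages. If $W$ is a Brownian motion, time inversion and the reflection principle give
\begin{equation}\label{bm}
\E\Big(\sup_{i\ge n}\bar g_{[1,i]}\Big)_+\le\E\sup_{t\ge n}\frac{W_t}{t}=\E\sup_{t\le1/n}W_t=\sqrt{\frac2{\pi n}}.
\end{equation}

\begin{fact}[Random locations]\label{mean}
Let $\bar H=\frac N{N-k}(H_N-H_k)$ and $\bar S=(k+1)\bar H$. Then $\E H_{l_r}=\bar H$ for each $r$, and $|S(\Omega)-\bar S|\le C\sqrt k\log^{3/2}N$ with probability at least $1-1/N$.
\end{fact}
\begin{proof}
The mean is computed as in \citet[Remark 3.3]{KM22}. The lengths are exchangeable and $\Prob(l_0\ge j)=\binom{N-j}k/\binom{N-1}k$. Now apply the standard identity $\sum_{j=1}^{N-k}\frac1j\binom{N-j}k=\binom Nk(H_N-H_k)$. Since $0\le H_a+H_b-H_{a+b}\le H_N$, replacing one change point alters $S$ by at most $H_N$. The deviation bound follows from Azuma's inequality when the $k$ points are drawn one at a time.
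\end{proof}

\section{Phase transitions for arbitrary convex regularizers}

We will show that $\hat g$ is typically close to $\D(f,x_\Omega)$, whatever $f$ is. A random motion that preserves the law of $\Omega$ cannot increase the mean of $f(x_\Omega)$, and convexity then constrains the drift of the motion. So we look for such a motion whose drift is $\hat g$, up to a change of the heights.

\subsection{A stationary motion of the change points}\label{motion}

We carry out the construction for a family of fits that includes $\hat g$. Let $\phi_1,\phi_2,\dots$ be odd continuous functions with $|\phi_n(s)|\le|s|$, and put $\psi(I)=\phi_{|I|}(\bar g_I)$. For an interval $I$ and $p\in I$ define
\[
Y(I,p)=\tfrac12\max_u\min_v\psi([u,v])+\tfrac12\min_v\max_u\psi([u,v]),
\]
where $u\le p\le v$ range over $I$. Let $y(p)=Y(I_r,p)$ for $p\in I_r$. The choice $\phi_n(s)=s$ gives $y=\hat g$.

Enlarging the range of $u$ can only increase $Y$, and enlarging the range of $v$ can only decrease it. In particular $y\in\T_\Omega$. For integers $a,b\ge1$ let
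\[
\mu(a,b)=\E\,Y([p-a+1,p+b-1],p),\qquad\theta(a,b)=\mu(a+1,b)-\mu(a,b).
\]
These numbers do not depend on $p$, and $\theta\ge0$ by the same monotonicity. The substitution $g(p+i)\mapsto-g(p-i)$ exchanges the two terms of $Y$ and changes their signs, so
\begin{equation}\label{anti}
\mu(a,b)=-\mu(b,a).
\end{equation}

Consider a site $i_r<j<i_{r+1}$, where $0\le r\le k$, and put $a=j-i_r$ and $b=i_{r+1}-j$. By \eqref{anti},
\begin{equation}\label{split}
\E_g\Delta y(j)=\mu(a+1,b)-\mu(a,b+1)=\theta(a,b)+\theta(b,a).
\end{equation}
We divide the jump $\Delta y(j)\ge0$ between the two ends of the segment in this proportion:
\[
\rho_r(j)=\frac{\theta(a,b)\,\Delta y(j)}{\theta(a,b)+\theta(b,a)},\qquad
\rho_{r+1}(j)=\frac{\theta(b,a)\,\Delta y(j)}{\theta(a,b)+\theta(b,a)}.
\]
If the denominator vanishes, then $\Delta y(j)=0$ almost surely, and we set both to zero. All other values $\rho_r(j)$ are zero. We regard $\rho_r(j)$ as the rate at which $i_r$ moves to $j$. This move adds $h_rv_r(j)$ to the signal, where
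\[
v_r(j)=\one_{[j,N]}-\one_{[i_r,N]}.
\]
Let $u_r=\sum_j\rho_r(j)v_r(j)$ for $0\le r\le k+1$. Call a nonnegative square matrix \emph{balanced} if each row sum equals the corresponding column sum.

\begin{lemma}\label{balance}
\begin{enumerate}
\item[(i)] Let $1\le r\le k$ and fix all change points but $i_r$. For $i_{r-1}<s,j<i_{r+1}$ let $Q_r(s,j)$ be the value of $\E_g\rho_r(j)$ when $i_r=s$. Then $Q_r$ is balanced.
\item[(ii)] We have
\begin{equation}\label{decomp}
y=\sum_{r=0}^{k+1}u_r+\sum_{r=0}^kd_r\one_{I_r},
\end{equation}
where, given $\Omega$, the number $d_r$ depends only on the entries of $g$ in $I_r$, and $\E_gd_r=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing \eqref{split} over a segment of length $l$ and using \eqref{anti} gives
\begin{equation}\label{out}
\sum_{a=1}^{l-1}\theta(a,l-a)=\tfrac12\big(\mu(l,1)-\mu(1,l)\big)=\mu(l,1).
\end{equation}
For (i), translate so that $i_{r-1}=0$ and $i_{r+1}=n$. Then $Q_r(s,s)=0$ and
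\begin{equation}\label{Q}
Q_r(s,j)=\theta(j-s,n-j)\ \text{ for } j>s,\qquad Q_r(s,j)=\theta(s-j,j)\ \text{ for } j<s.
\end{equation}
By \eqref{out}, row $s$ sums to $\mu(n-s,1)+\mu(s,1)$. The sum of column $s$ telescopes:
\[
\sum_{a=1}^{s-1}\theta(a,n-s)+\sum_{a=1}^{n-s-1}\theta(a,s)
=\mu(s,n-s)-\mu(1,n-s)+\mu(n-s,s)-\mu(1,s).
\]
The two sums agree by \eqref{anti}.

For (ii), the restriction of $y$ to $I_r$ is
\[
y(i_r)\one_{I_r}+\sum_{j\in I_r}\big(\rho_r(j)+\rho_{r+1}(j)\big)\one_{[j,i_{r+1})},
\]
and $\one_{[j,i_{r+1})}=v_{r+1}(j)=v_r(j)+\one_{I_r}$. This gives \eqref{decomp} with
\begin{equation}\label{d}
d_r=y(i_r)+\sum_{j\in I_r}\rho_r(j).
\end{equation}
By \eqref{out} and \eqref{anti}, $\E_gd_r=\mu(1,l_r)+\mu(l_r,1)=0$.
\end{proof}

\subsection{Separation of scales}

Large values of $\hat g$ give frequent short moves, and small values give rare long ones. To obtain an error of order $\sqrt k$, we treat each dyadic range of values separately. Fix $B\ge1$ and an integer $\ell\ge1$, and put
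\[
t=B2^{-\ell},\qquad L=4^\ell,\qquad\phi^{(\ell)}(s)=\mathrm{sign}(s)\min\{(|s|-t)_+,t\},
\]
so that $t\sqrt L=B$. \emph{Level $\ell$} refers to the construction of Section \ref{motion} with $\phi_n=\phi^{(\ell)}$ for $n<L$ and $\phi_n=0$ for $n\ge L$.

\begin{lemma}\label{local}
At level $\ell$ the following hold.
\begin{enumerate}
\item[(i)] $\sum_j\rho_r(j)\le4t$, and $\rho_r(j)=0$ if $|j-i_r|\ge L$.
\item[(ii)] $|d_r|\sqrt{l_r}\le5B$.
\item[(iii)] $Q_r=Q_r^1+Q_r^2+Q_r^3$, where each $Q_r^\kappa$ is balanced and is block diagonal for some partition of the sites into intervals, called cells, of at most $4L$ sites. The matrices and the partitions depend only on $i_{r-1}$ and $i_{r+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the array $\psi([u,v])$, the rows with $p-u+1\ge L$ and the columns with $v-p+1\ge L$ vanish. Deleting repeated rows or columns changes neither the max-min nor the min-max. Hence $\mu(a,b)=\mu(\min\{a,L\},\min\{b,L\})$, and therefore
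\begin{equation}\label{short}
\theta(a,b)=0\ \text{ for } a\ge L,\qquad\theta(a,b)=\theta(a,L)\ \text{ for } b\ge L.
\end{equation}
Since $|y(p)|\le t$, the jumps of $y$ inside one segment sum to at most $2t$. This proves (i).

By \eqref{d}, $|d_r|\le3t$, which proves (ii) when $l_r<2L$. If $l_r\ge2L$, evaluate \eqref{decomp} at $p=i_r+L-1$. The array has both a zero row and a zero column, so $y(p)=0$. By (i), all the vectors $u_0,\dots,u_{k+1}$ vanish at $p$. Thus $d_r=0$.

For (iii), use the coordinates of \eqref{Q}. Let $P$ be the entrywise minimum of $Q_r$ and its transpose. Let $Q_r^1$ keep the entries of $P$ whose two indices lie in the same interval $[2Lz,2Lz+2L)$, $z\in\mathbb Z$, and let $Q_r^2=P-Q_r^1$. Nonzero entries have $|s-j|<L$, so $Q_r^2$ is block diagonal for the same partition shifted by $L$. Both matrices are symmetric, hence balanced.

It follows that $Q_r^3=Q_r-P$ is balanced too. For $s<j$,
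\[
Q_r(s,j)-Q_r(j,s)=\theta(j-s,n-j)-\theta(j-s,s).
\]
By \eqref{short} this vanishes unless $j-s<L$ and $\min\{s,n-j\}<L$. So the indices of a nonzero entry of $Q_r^3$ are either both below $2L$ or both above $n-2L$. Take these two sets as cells, merge them if they meet, and let the other sites be singletons.
\end{proof}

\subsection{Lower bound on the statistical dimension}

The next two lemmas handle the two sums in \eqref{decomp}. The first shows that the drift of a motion that preserves a product measure is nearly a descent direction.

\begin{lemma}\label{drift}
Let $\omega$ be as in Theorem \ref{tal}, and let $x(\omega)=x^0+\sum_rx_r(\omega_r)\in\R^N$. Let $\omega'$ have the same law as $\omega$, on the same probability space, and let $\mathcal F$ be a $\sigma$-field for which $\omega$ is measurable. Fix a regularizer $f$. Outside an $\mathcal F$-measurable event of probability at most $2e^{-B^2/8}$,
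\[
\E[x(\omega')\mid\mathcal F]-x(\omega)+\sum_re_r\in\D(f,x(\omega)),
\]
where $e_r$ is a nonnegative combination of differences $x_r(a)-x_r(b)$ with total weight $\nu_r$, and $\sum_r\nu_r^2\le B^2$.
\end{lemma}
\begin{proof}
Put $q=e^{-B^2/8}$. Let $c\in\R\cup\{\infty\}$ be the least value for which $K=\{\zeta:f(x(\zeta))\le c\}$ has probability at least $q$. Then $\Prob(f(x(\omega))<c)\le q$. Given $\mathcal F$ and $\omega'$, draw $\zeta$ from the measure $\pi_{\omega'}$ of Theorem \ref{tal}, and set
\[
\nu_r=\Prob(\zeta_r\ne\omega'_r\mid\mathcal F),\qquad e_r=\E[x_r(\zeta_r)-x_r(\omega_r')\mid\mathcal F].
\]
Since $\omega'$ has the law of $\omega$, Jensen's inequality gives $\E\exp(\frac14\sum_r\nu_r^2)\le1/q$. Hence $\Prob(\sum_r\nu_r^2>B^2)\le q$.

The point $\E[x(\omega')\mid\mathcal F]+\sum_re_r=\E[x(\zeta)\mid\mathcal F]$ is a convex combination of points at which $f\le c$. Whenever $f(x(\omega))\ge c$, its difference from $x(\omega)$ lies in the descent cone.
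\end{proof}

Let $\mathcal L_\Omega=\mathrm{span}\{\one_{I_1},\dots,\one_{I_k}\}$. The map $h\mapsto x_\Omega$ extends to a linear isomorphism from $\R^k$ onto $\mathcal L_\Omega$. Call $h$ \emph{regular} for $f$ if the following holds for every $\Omega$ with $f(x_\Omega)<\infty$: the restriction of $f$ to $\mathcal L_\Omega$ is finite near $x_\Omega$ and differentiable at $x_\Omega$, and it is constant near $x_\Omega$ if its gradient there is zero.

\begin{lemma}\label{regular}
For every regularizer $f$, Lebesgue almost every $h$ is regular. If $h$ is regular, then for each $\Omega$ there is a unit vector $w\in\mathcal L_\Omega$ such that the closure of $\D(f,x_\Omega)$ contains $\mathcal L_\Omega\cap w^\perp$.
\end{lemma}
\begin{proof}
There are finitely many $\Omega$. For each restriction, discard the boundary of its domain, the boundary of its set of minimizers, and the interior points of its domain where it is not differentiable. The first two sets are null because they bound convex sets. The third is null by \citet[Theorem 25.5]{R70}. The remaining $h$ are regular.

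If the gradient is nonzero, let $w$ be its direction. Then every $d\in\mathcal L_\Omega$ with $\langle w,d\rangle<0$ is a descent direction. In all other cases $\mathcal L_\Omega\subset\D(f,x_\Omega)$.
\end{proof}

Let $M=M(h)$ be the number of real intervals $[2^z,2^{z+1})$, $z\in\mathbb Z$, that contain at least one height. Thus $M\le k$ and $M\le2+\log_2(\max_rh_r/\min_rh_r)$.

\begin{theorem}\label{main}
Let $f$ be any regularizer and let $h$ be regular for $f$, as almost every $h$ is. With probability at least $1-1/N$ over uniformly random $\Omega$,
\[
\delta(\D(f,x_\Omega))\ \ge\ \sum_{r=0}^kH_{l_r}-C\sqrt{Mk}\,\log^{5/2}N.
\]
\end{theorem}
\begin{proof}
Let $\D$ be the closure of $\D(f,x_\Omega)$, and let $B=C_0\sqrt{\log N}$ for a large absolute constant $C_0$. Define a norm by minimizing over representations by intervals:
\[
\|e\|_*=\min\Big\{\sum_I|c_I|\sqrt{|I|}\ :\ e=\sum_Ic_I\one_I\Big\}\ \ge\ \|e\|.
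\]
Call $e$ \emph{$\alpha$-small} if $\|e\|\le\alpha$ and $\|e\|_*\le\alpha\sqrt k$. Call $u$ \emph{$\alpha$-close} if $u+e\in\D$ for some $\alpha$-small $e$. An $\alpha$-small vector is $\alpha$-close. Since $\D$ is a convex cone, the sum of an $\alpha$-close and an $\alpha'$-close vector is $(\alpha+\alpha')$-close.

Steps 1--3 concern one level $\ell$. Probabilities refer to the pair $(\Omega,g)$.

\medskip\noindent\emph{Step 1: moving the change points.}
Fix $\kappa\in\{1,2,3\}$, a parity, and an occupied dyadic range $[\beta,2\beta)$. Let $\mathcal J$ be the set of $r\in\{1,\dots,k\}$ that have this parity and satisfy $h_r\in[\beta,2\beta)$. Condition on the change points with index outside $\mathcal J$, and on the cell of $Q_r^\kappa$ that contains $i_r$ for each $r\in\mathcal J$. No two indices in $\mathcal J$ are adjacent, so the coordinates of $\omega=(i_r)_{r\in\mathcal J}$ are now independent and uniform on their cells.

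Put $\rho_r^\kappa(j)=\rho_r(j)Q_r^\kappa(i_r,j)/Q_r(i_r,j)$, with $0/0=0$. Given $(\Omega,g)$, move the points $i_r$, $r\in\mathcal J$, independently: $i_r$ goes to $j$ with probability
\[
\frac{\beta}{4th_r}\,\rho_r^\kappa(j),
\]
and otherwise stays. These probabilities sum to at most one by Lemma \ref{local}(i). Call the new positions $\omega'$.

The move of $i_r$ uses only the noise on $I_{r-1}\cup I_r$, and these sets are disjoint for $r\in\mathcal J$. After averaging over $g$, the transition from $\omega$ to $\omega'$ is therefore a product of kernels with off-diagonal entries $\frac\beta{4th_r}Q_r^\kappa$. By Lemma \ref{local}(iii), each kernel is doubly stochastic on its cell. Hence $\omega'$ has the same conditional law as $\omega$.

Apply Lemma \ref{drift} with $x_r(s)=h_r\one_{[s,N]}$ and $\mathcal F=\sigma(\Omega,g)$, and multiply its conclusion by $4t/\beta$. Except with probability $2e^{-B^2/8}$,
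\[
\sum_{r\in\mathcal J}\Big(\sum_j\rho_r^\kappa(j)v_r(j)+\tilde e_r\Big)\in\D,\qquad
\|\tilde e_r\|_*\le\frac{4t}\beta\,h_r\nu_r\sqrt{4L}\le16B\nu_r,\qquad
\sum_{r\in\mathcal J}\nu_r^2\le B^2,
\]
where $\tilde e_r$ is supported on $I_{r-1}\cup I_r$.

Now sum over the $M$ dyadic ranges. The supports remain disjoint and $\sum_r\nu_r^2\le MB^2$. By orthogonality and the Cauchy--Schwarz inequality, $\sum_r\tilde e_r$ is $16B^2\sqrt M$-small. Summing over $\kappa$ and the parity shows that $\sum_{r=1}^ku_r$ is $96B^2\sqrt M$-close, except with probability $12Me^{-B^2/8}$.

\medskip\noindent\emph{Step 2: changing the heights.}
Let $d=\sum_{r=1}^kd_r\one_{I_r}$. Write the vector of Lemma \ref{regular} as $w=\sum_{r=1}^kw_r\one_{I_r}/\sqrt{l_r}$, where $\sum_rw_r^2=1$. It is $1$-small and does not depend on $g$, and $d-\langle d,w\rangle w\in\D$.

Given $\Omega$, the terms of $\langle d,w\rangle=\sum_rw_rd_r\sqrt{l_r}$ are independent, centered and bounded by $5B|w_r|$, by Lemmas \ref{balance}(ii) and \ref{local}(ii). Hoeffding's inequality shows that $d$ is $5B^2$-close, except with probability $2e^{-B^2/2}$.

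\medskip\noindent\emph{Step 3: the boundary terms.}
The remaining terms of \eqref{decomp} are $u_0$, $u_{k+1}$ and $d_0\one_{I_0}$. By Lemma \ref{local}, their $\|\cdot\|_*$ norms sum to at most $13B$. So, outside the exceptional events of Steps 1 and 2, the fit $y^{(\ell)}$ at level $\ell$ is $CB^2\sqrt M$-close.

\medskip\noindent\emph{Step 4: adding the levels.}
Let $J=\lceil\log_2N\rceil$. Let $\mathcal E$ be the event that no exceptional event occurs at the levels $1,\dots,J$ and that
\begin{equation}\label{good}
|\bar g_I|\le B/\sqrt{|I|}\quad\text{for every interval } I\subset[1,N].
\end{equation}
For large $C_0$, a union bound gives $\Prob(\mathcal E^c)\le N^{-3}$.

Work on $\mathcal E$. By \eqref{good}, $\phi^{(\ell)}(\bar g_I)=0$ whenever $|I|\ge4^\ell$, so at level $\ell$ we have $\psi(I)=\phi^{(\ell)}(\bar g_I)$ for all $I$. As $\phi^{(\ell)}$ is nondecreasing, Fact \ref{iso} gives $y^{(\ell)}(p)=\phi^{(\ell)}(\hat g(p))$. Moreover $|\hat g(p)|\le B$, and
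\[
\sum_{\ell=1}^J\phi^{(\ell)}(s)=\mathrm{sign}(s)(|s|-B2^{-J})_+\quad\text{for }|s|\le B.
\]
The entries of $\hat g-\sum_\ell y^{(\ell)}$ are thus at most $B/N$ in absolute value, and this vector is $B$-small. We conclude that $\hat g+e\in\D$ for some $\alpha$-small $e$, where $\alpha=C\sqrt M\log^2N$.

By \eqref{good}, $|\langle g,e\rangle|\le B\|e\|_*$. Using $\langle g-\hat g,\hat g\rangle=0$, we obtain on $\mathcal E$
\begin{align*}
\|\Pi_\D g\|^2&\ge\|g\|^2-\|g-\hat g-e\|^2=\|\hat g\|^2+2\langle g-\hat g,e\rangle-\|e\|^2\\
&\ge\|\hat g\|^2-2B\alpha\sqrt k-2\alpha\|\hat g\|-\alpha^2.
\end{align*}
By Markov's inequality, $\Prob(\mathcal E^c\mid\Omega)\le N^{-2}$ with probability at least $1-1/N$. For such $\Omega$ we have $\E_g[\|\hat g\|^2;\mathcal E^c]\le(\E\|g\|^4)^{1/2}/N\le2$. Writing $S=S(\Omega)$, it follows that
\[
\delta(\D)\ge S-2-2B\alpha\sqrt k-2\alpha\sqrt S-\alpha^2.
\]
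We may replace $\alpha^2$ by $\alpha\sqrt S$: either $\alpha\le\sqrt S$, or the resulting bound is negative. Since $S\le(k+1)H_N$, the theorem follows.
\end{proof}

\noindent This determines the best phase transition that a convex regularizer can achieve.

\begin{theorem}\label{ptc}
Let $\Omega$ be uniformly random and, for a large absolute constant $C_1$, let
\[
\bar S=\frac{N(k+1)}{N-k}(H_N-H_k),\qquad\Lambda=C_1\sqrt{Mk}\,\log^{5/2}N.
\]
\begin{enumerate}
\item[(i)] For every regularizer $f$ and almost every $h$: if $m\le\bar S-\Lambda$, then \eqref{CS} succeeds with probability at most $3/N$.
\item[(ii)] For $f=f_0$ and every $h$: if $m\ge\bar S+\Lambda$, then \eqref{CS} fails with probability at most $2/N$.
\item[(iii)] Let $k/N\to\varepsilon\in(0,1)$. Let the heights be independent of $(\Omega,A)$ and i.i.d.\ from a fixed law that has a density and satisfies $\E|\log h_1|<\infty$. If $\limsup m/N<\delta_U(\varepsilon)$, the success probability tends to $0$ for every deterministic sequence of regularizers. If $\liminf m/N>\delta_U(\varepsilon)$, it tends to $1$ for $f_0$.
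\end{enumerate}
\end{theorem}
\begin{proof}
For (i), Theorem \ref{main} and Fact \ref{mean} give $\delta(\D(f,x_\Omega))\ge\bar S-\Lambda/2\ge m+\Lambda/2$ with probability at least $1-2/N$. The function $\delta\mapsto(\delta-m)^2/\delta$ increases for $\delta\ge m$. On this event, Theorem \ref{almt} therefore bounds the success probability by $4\exp(-\Lambda^2/(64\bar S))$. This is at most $1/N$ because $\bar S\le(k+1)H_N$.

Part (ii) is a consequence of the formula of \cite{P17}. With probability at least $1-1/N$ we have $\delta(\D(f_0,x_\Omega))\le S(\Omega)\le\bar S+\Lambda/2$. The failure probability is then at most $4\exp(-\Lambda^2/(64(\bar S+\Lambda)))\le1/N$.

For (iii), the heights are almost surely regular, and $\bar S/N\to\delta_U(\varepsilon)$. Also
\[
\E M\le2\sqrt k+2+k\,\Prob(|\log_2h_1|>\sqrt k)=O(\sqrt k),
\]
so $\Lambda/N\to0$ in probability. Apply (i) and (ii) conditionally on $h$.
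\end{proof}

\noindent The theorem is also sharp for sparse signals. If $M$ is bounded and $\log^5N\ll k\ll N$, then $\bar S\pm\Lambda=k\log(N/k)+o(k)$. In this range no regularizer saves even a fixed fraction of a measurement per change point.

\subsection{Dependence on the heights and the locations}

The words ``almost every $h$'' cannot be replaced by ``every $h$''. Let all heights equal $1$, and let $f$ be $0$ on $\{x:\Delta x(j)\le1\text{ for all }j\}$ and $\infty$ elsewhere. Then $\D(f,x_\Omega)=-\T_{\Omega^c}$, where $\Omega^c=\{2,\dots,N\}\setminus\Omega$. By Fact \ref{mean}, its SD is asymptotic to $N\delta_U(1-\varepsilon)$. Since $\delta_U$ is strictly increasing, this is below $N\delta_U(\varepsilon)$ when $\varepsilon>1/2$.

The randomness of the locations matters too. For $N=pk$, the largest SD of $f_0$ is $kH_p$ \citep{P17}. An overlapping group norm, of the kind studied by \cite{JAB11}, does better.

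\begin{theorem}\label{worst}
Fix an integer $p\ge2$ and let $N=pk$. Let $f_p$ equal
\[
F(x)=\sum_{j=2}^{N-p}\sqrt{\Delta x(j)^2+\Delta x(j+p)^2}
\]
on nondecreasing vectors and $\infty$ elsewhere. There is $c_p>0$ such that, for all large $k$, all $\Omega$ and all $h$,
\[
\delta(\D(f_p,x_\Omega))\le(H_p-c_p)k.
\]
\end{theorem}
\begin{proof}
Let $\D=\D(f_p,x_\Omega)$, $\xi\in\partial F(x_\Omega)$ and $\tau>0$. Every $y\in\D$ lies in $\T_\Omega$, so $\langle g-\hat g,y\rangle\le0$. It also satisfies $\langle\xi,y\rangle\le0$. Hence
\[
\|\Pi_\D g\|^2=\sup_{y\in\D}\big(2\langle g,y\rangle-\|y\|^2\big)\le\|\hat g-\tau\xi\|^2.
\]
The entries of $\xi$ lie in $[-4,4]$, and we can choose $\xi$ so that $\langle\xi,\hat g\rangle$ is the directional derivative $F'(x_\Omega;\hat g)$. Thus
\begin{equation}\label{pert}
\delta(\D)\le S(\Omega)-2\tau\,\E F'(x_\Omega;\hat g)+16\tau^2N.
\end{equation}

Let $b$ be the number of segments whose length is not $p$, and let $c'=1/(2p(p+1))$. Concavity gives
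\[
H_l\le H_p+\tfrac12\big(\tfrac1p+\tfrac1{p+1}\big)(l-p)-c'\one_{\{l\ne p\}}.
\]
Since $\sum_r(l_r-p)<0$, we get $S(\Omega)\le(k+1)H_p-c'b$.

Call $r\in[1,k-1]$ good if $l_{r-1}=l_r=l_{r+1}=p$. At least $k-1-3b$ indices are good. For good $r$, consider the terms of $F'(x_\Omega;\hat g)$ with $j\in I_r$.
\begin{itemize}
\item If $j\ne i_r$, the term is $(\Delta\hat g(j)^2+\Delta\hat g(j+p)^2)^{1/2}$. The two variables are i.i.d.\ and not constant, so its mean is strictly greater than $\sqrt2\,\E\Delta\hat g(j)$.
\item If $j=i_r$, the term is $(h_r\Delta\hat g(i_r)+h_{r+1}\Delta\hat g(i_{r+1}))/(h_r^2+h_{r+1}^2)^{1/2}$. The two variables have the same nonpositive mean, so its mean is at least $\sqrt2\,\E\Delta\hat g(i_r)$.
\end{itemize}
Now $\sum_{j\in I_r}\E\Delta\hat g(j)=\E\hat g(i_{r+1}-1)-\E\hat g(i_r-1)=0$. So each good $r$ contributes at least a constant $c>0$ that depends only on $p$.

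At most $p(1+3b)$ terms remain. Fact \ref{iso} and \eqref{bm} give $\E|\hat g(j)|\le2$, so each of them has mean at least $-8$. Therefore
\[
\E F'(x_\Omega;\hat g)\ge ck-(c+8p)(1+3b).
\]
Choose $\tau>0$ with $6\tau(c+8p)\le c'$ and $16p\tau\le c$. Then \eqref{pert} yields $\delta(\D)\le(k+1)H_p-\tau ck+c'$.
\end{proof}

\noindent Theorem \ref{main}, applied with heights in $[1,2)$, limits any such gain. Every regularizer has a worst-case SD of at least $(\frac{p\log p}{p-1}-o(1))k$. The best asymptotic saving per change point is therefore positive and at most $H_p-\frac{p\log p}{p-1}$, which is less than Euler's constant $0.577\ldots$

\section{Optimal denoising}

If the weight $\lambda$ is tuned to each signal, the relevant quantity is $\inf_{\tau>0}R(\tau f,x_0)$. It is at least $\delta(\D(f,x_0))$, because $\tau\partial f(x_0)$ lies in the polar of the descent cone. Theorem \ref{main} therefore covers this case. If the weight does not depend on $\Omega$, it can be absorbed into $f$, and the loss drops to the cost of a bounded number of segments, with no dependence on $M$.

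\begin{theorem}\label{denoise}
Let $k\ge2$ and let $\Omega$ be uniformly random. For every regularizer $f$ and almost every $h$,
\[
\E_\Omega R(f,x_\Omega)\ge\Big(k-1-\frac{16}\pi\Big)\bar H\ge(k-7)\bar H,\qquad\bar H=\frac{N(H_N-H_k)}{N-k}.
\]
Isotonic regression, for which $f$ is the convex indicator of the monotone cone, has $\E_\Omega R(f,x_\Omega)=(k+1)\bar H$.
\end{theorem}
\begin{proof}
For isotonic regression, $\partial f(x_\Omega)$ is the polar of $\T_\Omega$. So $R(f,x_\Omega)=S(\Omega)$, and the last claim follows from Fact \ref{mean}.

For the lower bound, let $h$ be regular. We may assume that every $\partial f(x_\Omega)$ is nonempty, so that every $f(x_\Omega)$ is finite. Use Section \ref{motion} with $\phi_n(s)=s$, but replace the rates into the two outer segments by
\[
\rho_1(j)=\theta(i_1-j,l_1)\quad(1<j<i_1),\qquad\rho_k(j)=\theta(j-i_k,l_{k-1})\quad(i_k<j\le N).
\]
By \eqref{Q}, this makes $Q_1$ and $Q_k$ symmetric. All the matrices $Q_r$ thus remain balanced. Set
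\[
y=\sum_{r=1}^ku_r+d,\qquad d=\sum_{r=1}^{k-1}d_r\one_{I_r}.
\]
Then $y=\hat g$ on $I_1,\dots,I_{k-1}$, and $y$ does not depend on $g$ on $I_0\cup I_k$.

We first bound $y$ on the outer segments. For $1\le n\le l_0$,
\[
y(i_1-n)=\sum_{a=n}^{l_0-1}\theta(a,l_1)=\mu(l_0,l_1)-\mu(n,l_1)\ge0.
\]
Write $G(a,b)=\bar g_{[p-a+1,p+b-1]}$ for a fixed site $p$. Distinguishing whether the first maximum below is attained at some $a\le n$, we find
\[
\max_{a\le l_0}\min_{b\le l_1}G(a,b)-\max_{a\le n}\min_{b\le l_1}G(a,b)
\le\Big(\sup_{a\ge n}G(a,1)\Big)_++\Big(\sup_{b\ge1}\,-G(n,b)\Big)_+.
\]
By \eqref{bm}, $y(i_1-n)\le\sqrt{8/(\pi n)}$. The segment $I_k$ is treated by reflection. Together with Fact \ref{iso}, this gives
\begin{equation}\label{gain}
\E_g\big[2\langle g,y\rangle-\|y\|^2\big]\ge\sum_{r=1}^{k-1}H_{l_r}-\frac8\pi(H_{l_0}+H_{l_k}).
\end{equation}

Every $\xi\in\partial f(x_\Omega)$ satisfies $\|g-\xi\|^2\ge2\langle g,y\rangle-\|y\|^2-2\langle\xi,y\rangle$. Let $\nabla_\Omega$ be the gradient at $x_\Omega$ of the restriction of $f$ to $\mathcal L_\Omega$. Then $\langle\xi,d\rangle=\langle\nabla_\Omega,d\rangle$, and the subgradient inequality yields
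\[
\langle\xi,y\rangle\le\langle\nabla_\Omega,d\rangle+\sum_{r=1}^k\frac1{h_r}\sum_j\rho_r(j)\big[f(x_\Omega+h_rv_r(j))-f(x_\Omega)\big].
\]
The right side does not depend on $\xi$. We claim that its mean over $(\Omega,g)$ is zero.

The first term has mean zero by Lemma \ref{balance}(ii). For the $r$-th term of the sum, condition on the other change points, and let $V(s)$ be the value of $f(x_\Omega)$ when $i_r=s$. Since $i_r$ is conditionally uniform, the conditional mean is a multiple of
\[
\sum_{s,j}Q_r(s,j)\big(V(j)-V(s)\big),
\]
which vanishes because $Q_r$ is balanced. This proves the claim. Hence $\E_\Omega R(f,x_\Omega)$ is at least the mean of the right side of \eqref{gain}, which is $(k-1-16/\pi)\bar H$.
\end{proof}

\section{Discussion}

Earlier sharp results on monotone signals concern particular convex programs. \cite{DJM13} connected monotone regression with the phase transition of \eqref{CS}. The formula for the SD of $f_0$, the curve $\delta_U$ and the worst-case value $kH_{N/k}$ are due to \cite{P17}, and so the achievability half of Theorem \ref{ptc} is not new. The number $\bar S$ is the mean of a Lah distribution, whose limit theorems and link to convex hulls of random walks were developed by \cite{KM22}. \cite{KS23} apply a variant of that distribution to the recovery of monotone signals.

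The closest lower bounds over classes of regularizers are those of \cite{CM22}. They require the penalty to be invariant under permutations of the coordinates, and they explicitly set aside monotone and piecewise constant signals. \cite{TYR26} treat rotationally invariant designs, for separable penalties. \cite{TGV21} ask for the best convex regularizer of a given model and name the SD as a possible criterion. Their optimality results for the $\ell_1$ and nuclear norms use criteria based on restricted isometry. We know of no earlier work that identifies the optimal convex threshold for monotone signals.

Convexity is essential to these bounds. \cite{GHZ20} show that a nonconvex least squares estimator for monotone signals with $k$ pieces has normalized risk of order $k\log\log(16N/k)$, while isotonic regression has worst-case order $k\log(eN/k)$. Theorem \ref{denoise} shows that, for large $k$ and almost all heights, no other convex penalty narrows this gap in the low-noise limit.

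Two ingredients of the proofs have familiar origins. Testing a function against a stationary Markov generator is the idea behind the generator form of Stein's method \citep{B88}. Lemma \ref{drift} adapts the way \cite{T95} derives concentration of convex functions from their sublevel sets. The part that is specific to monotone signals is Lemma \ref{balance}. It turns the monotonicity of the min-max formula into nonnegative rates, and the reflection symmetry of the noise into their balance.

Some questions remain open. Theorem \ref{main} gives no information when $k$ is of order $M\log^3N$ or less, and we have not determined whether its dependence on $M$ is necessary. Theorem \ref{worst} shows that $f_0$ is not optimal in the worst case, but it does not identify the best worst-case constant.

\end{document}
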